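\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Emu}{E^{\mu}}
\newcommand{\reg}{\mathrm{regret}}

\title{A Short Regret Analysis of Thompson Sampling\\ for Contextual Bandits with Linear Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling for linear contextual bandits is simple to state, but its frequentist analysis has remained more involved than that of upper confidence bound algorithms. We give a short, self-contained proof of the theorem of Agrawal and Goyal that its regret is $\tilde O(d\sqrt{T\min\{d,\log N\}})$ with high probability, when an adaptive adversary chooses the contexts. The central step takes a few lines and involves only two arms and one scalar Gaussian. It needs no saturated arms, no convex analysis, no auxiliary sample, and no concentration event for the sampled parameter. The algorithm is unchanged, and we obtain exactly the logarithmic factors in the original statement, at every confidence level.
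\end{abstract}

\section{Introduction}

In a contextual bandit problem, a learner chooses one of $N$ arms in each of $T$ rounds, after seeing a $d$-dimensional context vector for every arm. Only the reward of the chosen arm is revealed, so the learner must weigh earning against learning. The payoffs are \emph{linear} if the mean reward of an arm is the inner product of its context with an unknown vector $\mu$. The learner's regret is its shortfall against a player who knows $\mu$.

Thompson Sampling (TS), which goes back to \citet{Thompson}, draws a random guess of $\mu$ and plays the arm that is best for that guess. It needs one linear optimization per round and does well in experiments \citep{CL11}. \citet{AG12} proved that a Gaussian version of TS has regret $\tilde O(d^{3/2}\sqrt T)$, and also $\tilde O(d\sqrt{T\log N})$, with high probability.

The obstacle in proving such a bound is that the guess may undervalue the optimal arm. Existing proofs deal with this by classifying the arms as saturated or unsaturated, or by studying the optimal value as a convex function of the guess. Recently, \citet{KLS26} proposed to modify the algorithm in order to obtain a simple analysis.

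In this paper, we show that the original algorithm already has one. The guess always overvalues the played arm at least as much as it overvalues the optimal arm. The error on the optimal arm is a scalar Gaussian whose mean is within one standard deviation of zero, so its expected negative part is at most a constant times its expected positive part. Hence the cost of undervaluing the optimal arm can be charged directly to the error on the played arm. Standard facts about least squares, whose proofs we include, then finish the argument.

\section{Problem setting and algorithm description}

\subsection{Problem setting}

We use the model and notation of \citet{AG12}. There are $N\ge2$ arms. At time $t$, an adversary who has seen the past chooses contexts $b_i(t)\in\mathbb R^d$. The learner then plays an arm $a(t)$ and observes $r_{a(t)}(t)$. Let $\F_{t-1}$ be generated by the contexts up to time $t$, together with the plays and observed rewards up to time $t-1$, and write $\Ex_t=\Ex[\,\cdot\mid\F_{t-1}]$. The rewards satisfy
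\[
r_i(t)=b_i(t)^\top\mu+\eta_{i,t},
\qquad
\Ex_t\, e^{\lambda\eta_{i,t}}\le e^{\lambda^2R^2/2}\quad\text{for all }\lambda\in\mathbb R,
\]
where $R>0$ is a constant. Let $a^*(t)$ maximize $b_i(t)^\top\mu$, with ties broken by a fixed rule, and put
\[
\Delta_i(t)=\big(b_{a^*(t)}(t)-b_i(t)\big)^\top\mu,\qquad
\reg(t)=\Delta_{a(t)}(t),\qquad
\mathcal R(T)=\sum_{t=1}^T\reg(t).
\]
The scale is fixed by assuming $\|b_i(t)\|\le1$, $\|\mu\|\le1$ and $\Delta_i(t)\le1$. We write $\|x\|_A=\sqrt{x^\top Ax}$, and $I(\cdot)$ for the indicator of an event.

\subsection{Thompson Sampling algorithm}

Given $\delta\in(0,1)$, set $v_t=R\sqrt{9d\ln(t/\delta)}$ and
\[
B(t)=I_d+\sum_{\tau<t}b_{a(\tau)}(\tau)b_{a(\tau)}(\tau)^\top,
\qquad
\hat\mu(t)=B(t)^{-1}\sum_{\tau<t}b_{a(\tau)}(\tau)\,r_{a(\tau)}(\tau).
\]
The algorithm acts greedily on a sample from $\mathcal N(\hat\mu(t),v_t^2B(t)^{-1})$.

\begin{algorithm}[H]
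\caption{Thompson Sampling \citep{AG12}}
\label{alg}
\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE Draw $\zeta(t)\sim\mathcal N(0,I_d)$, independently of the past and of the current contexts and rewards.
\STATE Set $\tilde\mu(t)=\hat\mu(t)+v_tB(t)^{-1/2}\zeta(t)$.
\STATE Play an arm $a(t)$ maximizing $b_i(t)^\top\tilde\mu(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Our Results}

We give a new proof of Theorem 1 of \citet{AG12}, with explicit constants.

\begin{theorem}
\label{th:main}
Let $T\ge2$, $0<\delta<1$ and $m=\min\{d,6\ln N\}$. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\begin{equation}
\label{eq:explicit}
\mathcal R(T)\le 90\Big(v_T\sqrt{8mdT\ln(T+1)}+\sqrt{2T\ln(2/\delta)}\Big)+e^{1/R^2}.
\end{equation}
In particular, with an implied constant that depends only on $R$,
\begin{equation}
\label{eq:order}
\mathcal R(T)=O\Big(\min\big\{d^{3/2}\sqrt T,\ d\sqrt{T\ln N}\big\}\Big(\ln T+\sqrt{\ln T\,\ln(1/\delta)}\Big)\Big).
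\end{equation}
\end{theorem}

\begin{remark}
The proof covers infinitely many arms, with $m=d$, when the contexts in each round form a compact set and maximizers are chosen measurably. It also covers the known-horizon algorithm, which uses $v_T$ in every round. Indeed, we only use that the sampling scale at time $t$ is a deterministic number in $[v_t,v_T]$.
\end{remark}

\begin{remark}
The original model allows $R=0$, but that value must be excluded. (The original proof excludes it implicitly, by taking the confidence radius to be at most $v_t$.) Let $R=0$ and $\mu=(3/5,4/5)$. Give two arms the context $(1,0)$ in the first round, and the contexts $(1,0)$ and $(0,1)$ afterwards. The algorithm is then greedy, never plays $(0,1)$, and has regret $(T-1)/5$.
\end{remark}

\subsection{Related Work}

\citet{AG12} call an arm saturated if its gap is large compared with its standard deviation. They introduce an event on which the sampled values of all arms are concentrated, show that an unsaturated arm is played with constant probability, and bound the regret through the unsaturated arm of least variance. \citet{Kveton19,Kveton20} turn this argument into a general lemma for randomized algorithms.

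\citet{AL17} work instead with the convex function $J(\theta)=\max_i b_i^\top\theta$. They control the regret by the gradient of $J$ at parameters that are both optimistic and inside a high probability ellipsoid. \citet{JLS24} extend this to a general theorem, and \citet{HB20} give another general framework based on optimism. For generalized linear bandits, \citet{PAJ26} combine a lower bound on the probability of optimism with Cantelli's inequality and the Gaussian Poincar\'e inequality for $J$, and then apply the inequalities of Azuma and Freedman. \citet{KLS26} obtain a UCB-style proof for a different algorithm, in which the perturbation of each arm is replaced by its absolute value. In our proof, the work done by saturated arms or by the function $J$ is done by Lemma \ref{lem:key}, whose proof consists of three inequalities.

Several of our ingredients are borrowed. Using anti-concentration for the optimal arm is an idea of Agrawal and Goyal. The closest precedent for Lemma \ref{lem:key} that we know is the conference version of their paper \citep{AG13}. It also controls the standard deviation of the optimal arm by that of the played arm, but it does so through saturated arms and arrives at $\tilde O(d^2\sqrt T)$. The use of a second moment of $\zeta(t)$ in place of a tail bound, as in Lemma \ref{lem:moment}, appears in \citet{KLS26}. Lemmas \ref{lem:conf} and \ref{lem:pot} are the usual least squares estimates \citep{Auer02,DHK08,APS11}, versions of which underlie all of the analyses above.

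The shorter argument is also slightly sharper. The concentration event in \citet{AG12} has radius proportional to $\min\{\sqrt{d\ln t},\sqrt{\ln(tN)}\}$. Carried through their proof, this costs up to a factor $\sqrt{\ln T}$ more than \eqref{eq:order}; compare the rate $(d\ln T)^{3/2}\sqrt T$ quoted by \citet{AJP25}. Their martingale increments also grow with $v_t$, which adds a term linear in $\ln(1/\delta)$. Neither loss occurs here.

\section{Regret Analysis: Proof of Theorem \ref{th:main}}

\subsection{Challenges and proof outline}

Fix a round, and let $D_i=b_i^\top(\tilde\mu-\mu)$ be the amount by which the sample overvalues arm $i$. The played arm $a$ and the optimal arm $a^*$ satisfy
\[
0\le\Delta_a\le D_a-D_{a^*}.
\]
The term $D_a$ is harmless, because the algorithm learns about the arms it plays. The challenge is the term $-D_{a^*}$, since the optimal arm may never be played.

We use the displayed inequality a second time, in the form $D_{a^*}\le D_a$. The optimal arm is determined before the sample is drawn, so $D_{a^*}$ is a scalar Gaussian, say with standard deviation $\sigma$. If $\hat\mu$ is accurate, its mean lies in $[-\sigma,\sigma]$. So $-D_{a^*}$ costs at most $\sigma$ on average, while $D_a\ge D_{a^*}\ge\sigma$ with constant probability. Therefore the expected regret is at most a constant times the expected positive part of $D_a$.

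In the formal proof we clip these quantities to $[0,1]$. A single application of the Azuma--Hoeffding inequality then gives the high probability bound.

\subsection{Formal proof}

\begin{definition}
For each arm $i$, let
\[
s_i(t)=\|b_i(t)\|_{B(t)^{-1}},\qquad
\sigma_i(t)=v_ts_i(t),\qquad
D_i(t)=b_i(t)^\top(\tilde\mu(t)-\mu).
\]
Let $\Emu(t)$ be the event $\|\hat\mu(t)-\mu\|_{B(t)}\le v_t$. This event, the arm $a^*(t)$ and all the $\sigma_i(t)$ are determined by $\F_{t-1}$.
\end{definition}

\begin{definition}
Let $\phi(x)=\min\{1,\max\{0,x\}\}$. This function is nondecreasing, and satisfies $\phi(x+y)\le\phi(x)+\phi(y)$ and $\phi(cx)\le c\,\phi(x)$ for all real $x,y$ and all $c\ge1$.
\end{definition}

The first two lemmas hold for any rule for choosing arms. Their standard proofs are in Appendix \ref{app}.

\begin{lemma}
\label{lem:conf}
With probability at least $1-\delta/2$, the event $\Emu(t)$ holds for all $t\ge e^{1/R^2}$.
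\end{lemma}

\begin{lemma}
\label{lem:pot}
$\sum_{t=1}^Ts_{a(t)}(t)^2\le2d\ln(T+1)$.
\end{lemma}

The next two lemmas concern a single round, so we drop the argument $t$ and abbreviate the subscript $a^*$ to $*$. Write $B^{-1/2}b_i=s_iu_i$ with $u_i$ a unit vector (a fixed one if $b_i=0$), and put $Z_i=u_i^\top\zeta$. Given $\F_{t-1}$, each $Z_i$ is standard normal, and so is $Z_*$. We have $D_i=\sigma_iZ_i+b_i^\top(\hat\mu-\mu)$. On $\Emu(t)$, the Cauchy--Schwarz inequality gives $|b_i^\top(\hat\mu-\mu)|\le\sigma_i$, and hence
\begin{equation}
\label{eq:sandwich}
\sigma_i(Z_i-1)\le D_i\le\sigma_i(Z_i+1)\qquad\text{for all }i.
\end{equation}

\begin{lemma}
\label{lem:key}
On $\Emu(t)$, we have $\Ex_t\,\Delta_a\le90\,\Ex_t\,\phi(D_a)$.
\end{lemma}

\begin{proof}
Since $b_a^\top\tilde\mu\ge b_*^\top\tilde\mu$,
\begin{equation}
\label{eq:basic}
0\le\Delta_a\le D_a-D_*.
\end{equation}
Apply $\phi$, and use $\Delta_a=\phi(\Delta_a)$ and \eqref{eq:sandwich}:
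\begin{equation}
\label{eq:upper}
\Delta_a\le\phi(D_a)+\phi(-D_*)\le\phi(D_a)+(1+|Z_*|)\,\phi(\sigma_*).
\end{equation}
The event $Z_*\ge2$ has conditional probability $0.02275\ldots>1/44$. When it occurs, \eqref{eq:basic} and \eqref{eq:sandwich} give $D_a\ge D_*\ge\sigma_*$. As $\phi\ge0$, it follows that
\begin{equation}
\label{eq:lower}
\phi(\sigma_*)\le44\,\Ex_t\,\phi(D_a).
\end{equation}
Take expectations in \eqref{eq:upper}, use $\Ex_t|Z_*|\le1$, and substitute \eqref{eq:lower}.
\end{proof}

It remains to bound the error on the played arm. That arm depends on the sample, and this is the only place where $m$ enters.

\begin{lemma}
\label{lem:moment}
On $\Emu(t)$, for every $\epsilon>0$, we have $\Ex_t\,\phi(D_a)\le\epsilon m+\Ex_t\,\phi(\sigma_a^2/\epsilon)$.
\end{lemma}

\begin{proof}
Let $W=\sup_i|Z_i|$. Since $W\le\|\zeta\|$, we have $\Ex_tW^2\le d$. For finite $N$, Jensen's inequality also gives
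\[
\exp(\Ex_tW^2/4)\le\sum_i\Ex_t\,e^{Z_i^2/4}=\sqrt2\,N\le N^{3/2}.
\]
Thus $\Ex_tW^2\le m$. By \eqref{eq:sandwich} and the AM--GM inequality,
\[
D_a\le\sigma_a(1+W)\le\frac\epsilon2(1+W^2)+\frac{\sigma_a^2}{\epsilon}.
\]
Hence $\phi(D_a)\le\frac\epsilon2(1+W^2)+\phi(\sigma_a^2/\epsilon)$. Take expectations and use $m\ge1$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}}
Let $\epsilon=v_T\sqrt{2d\ln(T+1)/(mT)}$ and
\[
X_t=\frac1{90}\,\reg(t)\,I(\Emu(t))-\phi\big(\sigma_{a(t)}(t)^2/\epsilon\big).
\]
Then $X_t$ is $\F_t$-measurable and lies in $[-1,1]$. Also $\Ex_tX_t\le\epsilon m$: on $\Emu(t)$ this follows from Lemmas \ref{lem:key} and \ref{lem:moment}, and otherwise $X_t\le0$. By the Azuma--Hoeffding inequality (Lemma \ref{lem:azuma}), with probability at least $1-\delta/2$,
\[
\sum_{t=1}^TX_t\le\epsilon mT+\sqrt{2T\ln(2/\delta)}.
\]
Since $\phi(\sigma_{a(t)}(t)^2/\epsilon)\le v_T^2s_{a(t)}(t)^2/\epsilon$, Lemma \ref{lem:pot} turns this into
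\begin{align*}
\frac1{90}\sum_{t=1}^T\reg(t)\,I(\Emu(t))
&\le\frac{2v_T^2d\ln(T+1)}{\epsilon}+\epsilon mT+\sqrt{2T\ln(2/\delta)}\\
&=v_T\sqrt{8mdT\ln(T+1)}+\sqrt{2T\ln(2/\delta)}.
\end{align*}
By Lemma \ref{lem:conf}, with probability at least $1-\delta/2$ the event $\Emu(t)$ fails in at most $e^{1/R^2}$ rounds, each of which has regret at most $1$. A union bound proves \eqref{eq:explicit}.

For $T\ge2$, every term of \eqref{eq:explicit} is $O\big(d\sqrt{mT\ln T\,\ln(T/\delta)}\big)$. Since $\sqrt{\ln T\,\ln(T/\delta)}\le\ln T+\sqrt{\ln T\,\ln(1/\delta)}$, this gives \eqref{eq:order}. \qed

\section{Conclusions}

The regret bound for linear Thompson Sampling follows from using the inequality $0\le\Delta_a\le D_a-D_{a^*}$ twice: once to bound the regret, and once to bound the uncertainty about the optimal arm. Gaussianity entered only through a lower bound on $\Pr(Z_*\ge2\mid\F_{t-1})$ and upper bounds on $\Ex_t|Z_*|$ and $\Ex_tW^2$. The same argument therefore gives regret $\tilde O(d^{3/2}\sqrt T/p)$ for any law of $\zeta$ with $\Ex(u^\top\zeta)^2\le1$ and $\Pr(u^\top\zeta\ge2)\ge p>0$ for all unit vectors $u$, without any further assumption on its tails. We have made no attempt to optimize the constants.

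\appendix

\section{Standard facts}
\label{app}

\subsection{Two martingale inequalities}

These are the only results that we quote without proof.

\begin{lemma}[\citealp{Hoeffding,Azuma}]
\label{lem:azuma}
If each $X_t$ is $\F_t$-measurable with values in $[-1,1]$, then for every $x\ge0$,
\[
\Pr\Big(\sum_{t=1}^T\big(X_t-\Ex[X_t\mid\F_{t-1}]\big)\ge x\Big)\le e^{-x^2/(2T)}.
\]
\end{lemma}

\begin{lemma}[\citealp{Ville}]
\label{lem:ville}
If $(M_t)_{t\ge1}$ is a nonnegative super-martingale with $M_1=1$, then $\Pr(\sup_tM_t\ge x)\le1/x$ for every $x>0$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:conf}}

We follow the method of mixtures, as in \citet{APS11}. Write $x_t=b_{a(t)}(t)$ and $\xi_t=\sum_{\tau<t}x_\tau\eta_{a(\tau),\tau}$. The eigenvalues of $B(t)$ lie in $[1,t]$, so $\det B(t)\le t^d$.

The noise $\eta_{a(t),t}$ is $R$-sub-Gaussian given $\F_{t-1}$ and $\zeta(t)$. Hence, for each $\lambda\in\mathbb R^d$,
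\[
M_t(\lambda)=\exp\Big(\frac{\lambda^\top\xi_t}{R}-\frac12\sum_{\tau<t}(\lambda^\top x_\tau)^2\Big)
\]
is a super-martingale with respect to $(\F_{t-1})_{t\ge1}$, starting at $1$. So is its average over $\lambda\sim\mathcal N(0,I_d)$, which by completing the square equals
\[
M_t=(\det B(t))^{-1/2}\exp\Big(\frac{\|\xi_t\|_{B(t)^{-1}}^2}{2R^2}\Big).
\]
By Lemma \ref{lem:ville}, with probability at least $1-\delta/2$ we have $M_t\le2/\delta$ for all $t$. In that case, for all $t\ge2$,
\[
\|\xi_t\|_{B(t)^{-1}}^2\le R^2\big(d\ln t+2\ln(2/\delta)\big)\le3R^2d\ln(t/\delta)=v_t^2/3.
\]
If $t\ge e^{1/R^2}$, then $t\ge2$ and $v_t\ge3$. Since $\hat\mu(t)-\mu=B(t)^{-1}(\xi_t-\mu)$, we conclude that
\[
\|\hat\mu(t)-\mu\|_{B(t)}\le\|\xi_t\|_{B(t)^{-1}}+\|\mu\|\le v_t/\sqrt3+1\le v_t. \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:pot}}

Let $y_t=s_{a(t)}(t)^2$, which lies in $[0,1]$. The rank-one update of $B(t)$ gives $\det B(t+1)=(1+y_t)\det B(t)$. Since $y\le2\ln(1+y)$ on $[0,1]$,
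\[
\sum_{t=1}^Ty_t\le2\ln\det B(T+1)\le2d\ln(T+1). \tag*{\qed}
\]

\end{document}
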